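\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{theorem*}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\title{A Sharp Zero-Padding Threshold for\\ Smooth Augmented Neural ODEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how smooth the vector field of a continuous normalizing flow can be made by padding its state with $q$ zeros and any number of Gaussian noise coordinates. The targets, to be generated exactly, are the positive densities on $\R^d$ that have H\"older--Zygmund smoothness $\beta>0$ and are Gaussian outside a compact set. Every finite order of smoothness is attainable for all such targets if and only if $q\ge1$ and $q>d-2\beta$. Otherwise the critical order is $1+\beta$, the same as without augmentation, except when $q=d-1\ge1$, where it is $1/(1-\beta)$.
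\end{abstract}

\section{Introduction}

Neural ODEs \cite{chen2018} transform data by the flow of a learned vector field. Applied to a Gaussian sample, they give the generative models called continuous normalizing flows \cite{grathwohl}. Dupont, Doucet and Teh \cite{dupont} proposed padding the state of a Neural ODE with zeros. They hypothesized that this makes the vector field smoother, and they listed augmented normalizing flows and a theoretical account of augmentation as open directions. Later work on flows has mostly padded the state with independent noise \cite{huang,vflow}. It is natural to ask how much smoothness augmentation can provide, and whether the two kinds of padding are interchangeable.

In this paper, we answer both questions for the exact generation of positive densities that have smoothness $\beta$ and are Gaussian outside a compact set. Without augmentation, the vector field can be about one derivative smoother than the density. We show that no amount of noise improves on this by itself. Zeros do, and their effect has a sharp threshold. If there is at least one zero and the number of zeros exceeds $d-2\beta$, the field can be given any finite number $s$ of derivatives, using $O(sd)$ noise coordinates. With fewer zeros, augmentation gains nothing in the worst case, apart from one exceptional case that we also solve.

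The threshold has a geometric explanation. A flow with $q<d$ zeros generates a mixture of smooth surfaces of dimension $d-q$, and we find how much oscillation such mixtures can carry. The main step is a superposition theorem: up to a negligible error, every bounded function of frequency $\lambda$ is a superposition of quadratic surfaces with \emph{uniformly bounded} weights of size $\lambda^{(d-q)/2+o(1)}$. Its proof uses the wave envelope estimate of Guth, Wang and Zhang \cite{gwz}.

\section{Augmented flows}

An augmented flow with $p$ noise coordinates and $q$ zeros solves
\[
\frac{\mathrm d\mathbf h(t)}{\mathrm dt}=\mathbf f(\mathbf h(t),t),\qquad
\mathbf h(0)=(x,y,0)\in\R^d\times\R^p\times\R^q ,
\]
where $(x,y)$ is standard Gaussian. It \emph{generates} a density $\rho$ on $\R^d$ if $\mathcal L(\mathbf h(1))$ has density $\rho$ for some affine map $\mathcal L$. In all our constructions, $\mathcal L$ reads off the first $d$ coordinates.

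\textbf{Smoothness of the field.} Write $C^\alpha$ for the usual space of functions with bounded derivatives up to order $\lfloor\alpha\rfloor$, the last of which are H\"older continuous with exponent $\alpha-\lfloor\alpha\rfloor$. For $s>1$, a field $\mathbf f$, measurable in $t$, is a \emph{$C^s$ field} if
\[
\int_0^1\big(|\mathbf f(0,t)|+\|D_{\mathbf h}\mathbf f(\cdot,t)\|_{C^{s-1}}\big)\,\mathrm dt<\infty .
\]

\textbf{Smoothness of the target.} Let $\gamma$ be the standard Gaussian density. For $\beta>0$, let $\cC^\beta=B^\beta_{\infty,\infty}$ be the H\"older--Zygmund space, which equals $C^\beta$ when $\beta$ is not an integer. Let $\cP^\beta$ be the set of positive probability densities $\rho$ on $\R^d$ such that $\rho-\gamma$ has compact support and lies in $\cC^\beta$. These targets present no obstruction from topology or tails, so they isolate the effect of regularity.

\textbf{The critical exponent.} Let $s_*(d,q,\beta)$ be the supremum of all $s>1$ such that every $\rho\in\cP^\beta$ is generated by a $C^s$ field with $q$ zeros and some finite number of noise coordinates.

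\begin{theorem}\label{main}
For all $d\ge1$, $q\ge0$ and $\beta>0$,
\[
s_*(d,q,\beta)=
\begin{cases}
\infty & \text{if } q\ge1 \text{ and } q>d-2\beta,\\
1/(1-\beta) & \text{if } q=d-1\ge1 \text{ and } \beta\le 1/2,\\
1+\beta & \text{otherwise.}
\end{cases}
\]
\end{theorem}

The least number of zeros that removes the limit on smoothness is therefore $\max\{1,\lfloor d-2\beta\rfloor+1\}$. Table~\ref{tab} gives examples. The theorem follows from Propositions~\ref{nozeros}, \ref{few}, \ref{enough} and~\ref{exception}, since unused coordinates can be left fixed. When $q\le d$, we write $m=d-q$ throughout.

\begin{table}[h]
\centering
\begin{tabular}{lccccc}
\toprule
 & $q=0$ & $1\le q\le6$ & $q=7,8$ & $q=9$ & $q\ge10$\\
\midrule
$\beta=1/4$ & $5/4$ & $5/4$ & $5/4$ & $4/3$ & $\infty$\\
$\beta=2$ & $3$ & $3$ & $\infty$ & $\infty$ & $\infty$\\
$\beta=5$ & $6$ & $\infty$ & $\infty$ & $\infty$ & $\infty$\\
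\bottomrule
\end{tabular}
\caption{The critical exponent $s_*(d,q,\beta)$ for $d=10$.}
\label{tab}
\end{table}

\section{A simple case: no zeros}

We begin with the baseline against which augmentation is measured. It follows from classical arguments.

\begin{prop}\label{nozeros}
If $1<s<1+\beta$, every $\rho\in\cP^\beta$ is generated by a $C^s$ field with $p=q=0$. If $s>1+\beta$, some $\rho\in\cP^\beta$ is generated by no $C^s$ field with $q=0$, whatever the value of $p$.
\end{prop}

See Appendix~\ref{app-basic} for the proof. Without zeros, the final state has a density given by the change of variables formula. This density has $s-1$ derivatives, and so does each of its marginals. With zeros, the final state lies on a submanifold, whose projection can have critical points. These allow the generated density to be much rougher than the field.

\section{Densities that flows with few zeros cannot generate smoothly}

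Each zero lets the rank of the sampling map drop by one. We now show that the rank must be able to drop a long way before this helps.

\begin{prop}\label{few}
Let $1\le q\le d-2\beta$. Suppose that $s>1+\beta$ if $q\le d-2$, and that $s>1/(1-\beta)$ if $q=d-1$. Then some $\rho\in\cP^\beta$ is generated by no $C^s$ field with $q$ zeros, whatever the value of $p$.
\end{prop}

The proof is in Appendix~\ref{app-few}, and the idea is as follows. The sampling map has rank at least $m$ everywhere, so the generated law is a mixture of $m$-dimensional $C^s$ surfaces. Consider concentric spherical ripples of frequency $\lambda$, in a ball so small that the spheres bend more sharply than any of the surfaces. Each surface is then tangent to the ripples near one point only. For $s>2$, stationary phase bounds its correlation with them by about $\lambda^{-m/2}+\lambda^{1-s}$. A density in $\cP^\beta$ can contain ripples of amplitude $\lambda^{-\beta}$, which is too large if $\beta<m/2$ and $s>1+\beta$. The borderline case $\beta=m/2$ is handled by combining many frequencies. For $s<2$ the ball has to shrink as $\lambda$ grows, which produces the exponent $1/(1-\beta)$.

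\section{Flows with enough zeros}

Our main construction shows that this obstruction gives the correct threshold.

\begin{prop}\label{enough}
Let $1\le q\le d$, $q>d-2\beta$ and $s>1$. If $p+q>s(2d-q)$, then every $\rho\in\cP^\beta$ is generated by a $C^s$ field with $p$ noise coordinates and $q$ zeros.
\end{prop}

\textbf{Writing a density in terms of surfaces.} Split $x=(u,v)\in\R^m\times\R^q$, with dual variables $(\mu,\eta)$, and let $e_1$ be the first basis vector of $\R^q$. We use the quadratic surfaces
\[
v=a+P_{b,c}(u)e_1,\qquad P_{b,c}(u)=\sum_{i=1}^m(b_iu_i+c_iu_i^2),\qquad (a,b,c)\in\R^q\times\R^m\times\R^m .
\]
Superposing them with weights $F$ gives the function
\[
\cR F(u,v)=\iint F\big(v-P_{b,c}(u)e_1,\,b,\,c\big)\,\mathrm db\,\mathrm dc .
\]

\begin{prop}\label{superposition}
Fix $1\le q\le d$, $A\ge1$ and $\kappa>0$. There are constants $B$, $C_\alpha$, $C_L$ such that the following holds for all large $\lambda$. Let $|g|\le1$ on $\R^d$, with $\hat g$ supported in
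\begin{equation}\label{spectrum}
\{(\mu,\eta):\ |(\mu,\eta)|\le A\lambda,\ |\eta_1|\ge\lambda/A\}.
\end{equation}
Then there is a smooth $F$, supported where $|b|,|c|\le B$, such that for all $\alpha$ and $L$
\[
|\partial^\alpha F|\le C_\alpha\lambda^{m/2+\kappa+|\alpha|},
\qquad
\sup_{|x|\le A}|g-\cR F|\le C_L\lambda^{-L}.
\]
\end{prop}

This is proved in Appendix~\ref{app-super}. The pointwise bound on $F$ is essential, because the weights will be added to a probability density, which has to stay positive. Radon inversion gives weights of size $\lambda^{m/2}$ in mean square, but they can reach $\lambda^m$ on surfaces that follow the oscillation of $g$. The curvature parameters $c$ make the representation redundant, and we use this redundancy to remove the peaks, one scale at a time.

\textbf{Sampling a surface.} The part of $\rho$ at frequency $\lambda$ has size $\lambda^{-\beta}$. When $\beta>m/2$, its weights are therefore small and summable over dyadic $\lambda$. They define a rough probability density on the space of surfaces, which has dimension $2d-q$. We sample from it by a $C^s$ map of $p+q$ variables, built from nested cubes on which the map is nearly constant (Appendix~\ref{app-sampler}).

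\textbf{Building the flow.} Placing a sample on the chosen surface changes only $q$ of its coordinates. The flow writes this displacement into the $q$ zeros and then adds it to $x$. A noise coordinate decides which $q$ coordinates are changed, so that oscillations in all directions are covered (Appendix~\ref{app-flow}).

When $m=1$, we can also gain below the threshold by letting the weights vary slowly along each curve.

\begin{prop}\label{exception}
Let $q=d-1\ge1$, $\beta\le1/2$ and $1<s<1/(1-\beta)$. Then every $\rho\in\cP^\beta$ is generated by a $C^s$ field with $d+1$ noise coordinates and $q$ zeros.
\end{prop}

\subsection{Relation to other work}

\textbf{Neural ODEs.} The obstructions in \cite{dupont} are topological. Zhang et al.\ \cite{zhang} showed that $d$ zeros suffice to represent homeomorphisms of $\R^d$. More generally, with $d$ zeros a flow can write the value of any smooth map into the padding, so invertibility imposes no restriction. The substance of Theorem~\ref{main} lies in the range $1\le q<d$, for which we know of no earlier sharp regularity result.

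\textbf{Normalizing flows.} Padding with noise is studied in \cite{huang,vflow}, and the effect of padding on the conditioning of coupling flows in \cite{koehler,lee}. Recent universality results for flows include \cite{iske,alvarez}. These works are concerned with approximation. For exact transport, the gain of one derivative goes back to Dacorogna and Moser \cite{dm}, and smoothness of the field is the basis of the statistical rates in \cite{marzouk}. Theorem~\ref{main} says exactly when augmentation can exceed this gain on $\cP^\beta$.

\textbf{Superpositions.} Expanding a localized bounded function of frequency $\lambda$ in plane waves, as in Barron's approach \cite{barron}, gives total weight $O(\lambda^{d/2})$. Proposition~\ref{superposition} lowers the exponent to $(d-q)/2$ by using functions of $q$ quadratic features.

\textbf{Sources of the techniques.} The $L^4$ estimate we use is from \cite{gwz}. So is the idea of an induction over scales in a thin band of the cone, where the cone resembles a parabola. Repeated truncation, as a way to obtain bounded functions, goes back at least to de Leeuw, Kahane and Katznelson \cite{dkk}. Our sampler combines the nested cubes of Whitney \cite{whitney} and Kaufman \cite{kaufman} with volume-preserving rearrangements in the style of Anosov and Katok \cite{ak}. The borderline case of Proposition~\ref{few} uses a classical Riesz product \cite{zygmund}.

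\section{Scope and Future Work}

Our results concern which vector fields exist, and we report no experiments. We do not show that training finds these fields. Their $C^s$ norms are finite but may be very large, so the results do not by themselves bound the cost of a solver at a practical tolerance. In addition, a flow with zeros has no direct change of variables formula for its likelihood. The following questions remain.

\textbf{The amount of noise.} Theorem~\ref{main} is sharp in the number of zeros. We do not claim that the number of noise coordinates in Propositions~\ref{enough} and~\ref{exception} is optimal.

\textbf{Other targets.} We do not treat densities that vanish somewhere or have non-Gaussian tails. When $q=d-2\beta$ and $\beta$ is an integer, our counterexample lies in the Zygmund class, and we leave the smaller class $C^\beta$ open.

\section{Conclusion}

We computed the critical smoothness of augmented flows that exactly generate positive, compactly supported $\cC^\beta$ perturbations of a Gaussian. Noise alone never raises it. In the presence of enough noise, it becomes infinite exactly when there is at least one zero and the number of zeros exceeds $d-2\beta$. In this setting, augmentation does permit smoother vector fields, and each additional derivative of the target saves two zeros, until only one is needed.

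\appendix

\section{Preliminaries and proof for flows without zeros}\label{app-basic}

We write $X\lesssim Y$ for $X\le CY$, where $C$ does not depend on the frequency or scale under consideration. A quantity is \emph{negligible} if it is $O(\lambda^{-L})$ for every $L$. The \emph{spectrum} of a function is the support of its Fourier transform $\hat g(\xi)=\int g(x)e^{-i\xi\cdot x}\mathrm dx$. Auxiliary notation is local to each appendix. We use three standard facts.

\begin{enumerate}
\item For noninteger $s>1$, the time-one flow $\phi$ of a $C^s$ field is a diffeomorphism, and $D\phi$ and $D(\phi^{-1})$ lie in $C^{s-1}$.
\item If $\|g_j\|_{C^L}\lesssim\lambda_j^{L-\beta}$ for all integers $L\ge0$, where $\lambda_j\ge1$ grows geometrically, then $\|\sum_jg_j\|_{\cC^\be\ta}\lesssim1$.
\item (Moser's flow \cite{moser}.) If $\varrho\in C_c^\infty(\R^d)$ has integral zero, then $\varrho=-\dv V$ for some $V\in C_c^\infty$. If $\gamma+\alpha\varrho>0$, the field $\alpha V/(\gamma+t\alpha\varrho)$ carries $\gamma$ to $\gamma+\alpha\varrho$ in unit time.
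\end{enumerate}

In the impossibility results we may decrease $s$, so we assume there that $s$ is not an integer. The map $\mathcal L$ is onto, since the output has a density.

\begin{proof}[Proof of Proposition~\ref{nozeros}]
Let $\Delta=\rho-\gamma$, let $k\ge0$ be a compactly supported mollifier, and write $k_t=t^{-d}k(\cdot/t)$. Then $\rho_t=\gamma+\Delta*k_t$ is positive for $t\le t_0$. It satisfies $\partial_t\rho_t=-\dv V_t$, where $V_t=\Delta*(xk)_t$. For $\max\{1,\beta\}<s<1+\beta$, the functions $V_t$ and $\Delta*k_t$ are bounded, have support in a fixed compact set, and have $C^s$ norm $O(t^{\beta-s})$. The same is then true of $V_t/\rho_t$, and $t^{\beta-s}$ is integrable at $0$. Apply Moser's flow from $\gamma$ to $\rho_{t_0}$, and then run the field $V_t/\rho_t$ backwards from $t_0$ to $0$. This generates $\rho$.

Now let $q=0$. After an affine change of coordinates, $\mathcal L(x,y)=x$, and the generated density is
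\[
\int\gamma\big(\phi^{-1}(x,y)\big)\,|\det D(\phi^{-1})(x,y)|\,\mathrm dy .
\]
Since $\phi$ is bi-Lipschitz, the local $C^{s-1}$ norm of the integrand has Gaussian decay. So the density is locally in $C^{s-1}$. For $s-1>\beta$, this fails for some members of $\cP^\beta$.
\end{proof}

\section{Proof that few zeros do not suffice}\label{app-few}

\subsection{Generated laws are mixtures of surfaces}

\begin{lemma}\label{mixture}
Let $\rho$ be generated by a $C^s$ field with $q<d$ zeros. Then there is a finite measure $\nu$ on pairs $(S,w)$ such that, for bounded $\Psi$,
\[
\int\Psi\rho\,\mathrm dx=\iint\Psi(S(t))\,w(t)\,\mathrm dt\,\mathrm d\nu(S,w).
\]
The functions $w$ are supported in the unit ball of $\R^m$ and are uniformly bounded in every $C^L$. The maps $S:\R^m\to\R^d$ satisfy, with uniform constants,
\begin{equation}\label{surface}
\|DS\|_{C^{s-1}}\le C,\qquad DS(t)e\cdot DS(t')e\ge c|e|^2\quad\text{for all }t,t',e\in\R^m .
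\end{equation}
\end{lemma}

\begin{proof}
The matrix $D(\mathcal L\circ\phi)$ has $d$ singular values bounded below. The derivative of the sampling map $G(z)=\mathcal L(\phi(z,0))$ is obtained by deleting $q$ columns, so by interlacing it has $m$ singular values bounded below. By the Cauchy--Binet formula, at each point some $m$ of its columns have least singular value bounded below. Since $DG$ is uniformly continuous, it is as close as we wish to a constant on each cube of a fixed small size.

Take a periodic smooth partition of unity on such cubes, with centers $z_i$. In each cube, apply Fubini's theorem along the $m$ chosen coordinates. Extend each resulting slice of $G$ to $\R^m$ by cutting off its difference from its affine Taylor polynomial. This gives \eqref{surface}. On the $i$th cube, every derivative of $\gamma$ is $O(e^{-|z_i|^2/4})$. We put this summable factor into $\nu$.
\end{proof}

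\subsection{Ripples on a surface}

Let $\vartheta$ be smooth and supported in the unit ball of $\R^d$. For large $\Lambda$, define
\[
\Psi(x)=\vartheta(Kx)\,e^{i\Lambda|x|^2},\qquad\lambda=\Lambda/K ,
\]
in one of two regimes:
\[
\text{(i) } 1<s<2 \text{ and } K=\Lambda^{1-s/2};\qquad
\text{(ii) } s>2 \text{ and $K$ is a large constant.}
\]
In (ii), $K$ depends on the constants in \eqref{surface}. In both regimes $\|\Psi\|_{C^L}\lesssim\lambda^L$.

Let $(S,w)$ be as in Lemma~\ref{mixture}. By \eqref{surface}, $S$ is bi-Lipschitz onto its image, so $|S|$ has a minimizer $t_0$. Fix a smooth bump $\chi_0$ equal to one near the origin and a small $\kappa>0$, and let $D_0=\Lambda^{-1/2+\kappa}$.

\begin{lemma}\label{outer}
Uniformly in $(S,w)$, and with $C$ depending only on $m$ and $s$,
\[
\Big|\int\Psi(S(t))\,w(t)\Big(1-\chi_0\Big(\frac{t-t_0}{D_0}\Big)\Big)\mathrm dt\Big|
\lesssim\Lambda^{C\kappa}\big(\lambda\Lambda^{-(m+s)/2}+K^{-m}\lambda^{1-s}\big).
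\]
\end{lemma}

\begin{proof}
We may assume that $|S(t_0)|\le1/K$. Split the integral smoothly into dyadic shells $|t-t_0|\approx D$, with $D_0\lesssim D\lesssim1/K$. On these shells $|S|\lesssim1/K$. Put $s'=\min\{s,2\}$. In both regimes, $D^{s'-1}/K$ is at most a small constant times $D$. Since $DS(t_0)^{\top}S(t_0)=0$, we have, for $e=t-t_0$,
\begin{align*}
DS(t)e\cdot S(t)&=DS(t)e\cdot(S(t)-S(t_0))+(DS(t)-DS(t_0))e\cdot S(t_0)\\
&\ge c|e|^2-C|e|^{s'}/K .
\end{align*}
So $|\nabla|S|^2|\gtrsim D$ on the shell.

Let $\ell=\Lambda^{\kappa-1}/D\lesssim\Lambda^{-\kappa}D$. Let $S_\ell$ be a mollification of $S$ at scale $\ell$, by a kernel whose moments of orders $1,\dots,\lfloor s\rfloor$ vanish. Then
\[
|S-S_\ell|\lesssim\ell^s,\qquad|\nabla S-\nabla S_\ell|\lesssim\ell^{s'-1},\qquad|\nabla^jS_\ell|\lesssim\ell^{s'-j}\quad(j\ge2).
\]
Replacing $S$ by $S_\ell$ changes the integral over the shell by $O(D^m\lambda\ell^s)$. The new phase $\Lambda|S_\ell|^2$ has gradient of size at least $c\Lambda D$, and its derivatives of order $j\ge2$ are $O(\Lambda D\ell^{1-j})$. The derivatives of order $j$ of the amplitude are $O(\ell^{-j})$. Each integration by parts therefore gains $(\Lambda D\ell)^{-1}=\Lambda^{-\kappa}$, and the new integral is negligible. It remains to sum $\Lambda^{\kappa s}\lambda D^m(\Lambda D)^{-s}$ over the shells. Up to a logarithm, the sum is bounded by its two extreme terms.
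\end{proof}

\subsection{Proof of Proposition~\ref{few}}

By assumption $\beta\le m/2$. We distinguish two cases.

\textit{Case 1: $m=1$ and $\beta<1/2$, or $m\ge2$ and $\beta<1$.} We may assume that $s<2$, and we use regime (i), with $\vartheta$ real, odd and nonzero. The part of the integral omitted in Lemma~\ref{outer} is $O(D_0^m)$, and $\lambda=\Lambda^{s/2}$. So the whole integral is at most a constant times $\Lambda^{C\kappa}(\Lambda^{-m/2}+K^{-m}\lambda^{1-s})$. This also holds for every translate of $\Psi$. Define
\[
g_\lambda(x)=\sum_{x_0\in(2/K)\mathbb Z^d,\ |x_0|\le1}\operatorname{Re}\Psi(x-x_0).
\]
The set $S(\operatorname{supp}w)$ meets the supports of $O(K^m)$ terms, and $K^m\Lambda^{-m/2}=\lambda^{-m(1-1/s)}$. Our assumption on $s$ says that $\min\{m(1-1/s),s-1\}>\beta$. Fix $\beta'$ strictly between these two numbers. Then every density $\rho$ generated by a $C^s$ field with $q$ zeros, including $\gamma$, satisfies $\int g_\lambda\rho=O(\lambda^{-\beta'})$.

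Let $X$ be the Banach space of functions in $\cC^\beta$ with integral zero and support in the ball of radius $3$. Suppose that $\gamma+\Delta$ is so generated for every small $\Delta\in X$. The uniform boundedness principle then gives $|\int g_\lambda\Delta|\lesssim\lambda^{-\beta'}\|\Delta\|_X$. However, $\Delta=\lambda^{-\beta}g_\lambda$ is bounded in $X$, and $\int g_\lambda^2\gtrsim1$ because $\Lambda/K^2\to\infty$. This is a contradiction.

\textit{Case 2: $m=1$ and $\beta=1/2$, or $m\ge2$ and $\beta\ge1$.} Now $s>\max\{2,1+\beta\}$. For small $\epsilon>0$, there is $\rho\in\cP^\beta$ such that, on the unit ball,
\[
\rho(x)=\gamma(x)+\epsilon\sum_{j\ge1}4^{-j\beta}\cos\big(4^j|x|^2-\pi m/4\big).
\]
Suppose that $\rho$ is generated by a $C^s$ field with $q$ zeros. Use regime (ii), with $\vartheta\ge0$ nonzero and vanishing near the origin, and set $I(\Lambda)=\int\Psi\rho$.

If $|S(t_0)|\le1/K$, then
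\[
|S(t)|^2=|S(t_0)|^2+Q(t-t_0)+O(|t-t_0|^{\min\{s,3\}}),
\]
where the quadratic form $Q$ is uniformly positive definite because $K$ is large. In the part of the integral omitted in Lemma~\ref{outer}, replace the phase by this quadratic approximation and freeze the amplitude at $t_0$. The error is $O\big(D_0^m(\Lambda D_0^{\min\{s,3\}}+D_0)\big)$, and what remains is a Fresnel integral, up to a negligible term. Choose $\kappa$ small and integrate over $\nu$. This gives $\delta>0$ and a finite real measure $\nu_1$ on $\R$ such that, as $\Lambda\to\pm\infty$,
\begin{equation}\label{asym}
I(\Lambda)=e^{\pm i\pi m/4}(\pi/|\Lambda|)^{m/2}\,M(\Lambda)+O(|\Lambda|^{-\beta-\delta}),
\qquad M(\Lambda)=\int e^{i\Lambda r}\mathrm d\nu_1(r).
\end{equation}

On the other hand, $B(\Lambda)=\int\vartheta(Kx)e^{i\Lambda|x|^2}\mathrm dx$ decays rapidly, as does $\int\Psi\gamma$, and $B(0)>0$. Hence
\[
I(\pm4^j)=\tfrac\epsilon2\,4^{-j\beta}e^{\pm i\pi m/4}B(0)+O(4^{-jL})\quad\text{for every }L.
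\]
This contradicts \eqref{asym} if $\beta<m/2$. If $\beta=m/2$, it gives $M(\pm4^j)=c_1+O(4^{-j\delta})$ with $c_1>0$. Consider
\[
T_J(r)=\prod_{J<j\le2J}\big(1+iJ^{-1/2}\cos(4^jr)\big).
\]
We have $|T_J|\le\sqrt e$, and the absolute values of its Fourier coefficients sum to at most $e^{\sqrt J}$. A frequency $\Lambda$ of $T_J$ that involves at least two factors is $O(4^{2J})$ and lies at distance at least $4^J$ from $0$ and from every $\pm4^j$. At such a frequency, $I(\Lambda)=O(4^{-JL})$ for every $L$, so $M(\Lambda)=O(4^{-J\delta})$. Therefore
\[
\int T_J\,\mathrm d\nu_1=M(0)+ic_1\sqrt J+O(e^{\sqrt J}4^{-J\delta}).
\]
The left side is bounded and the right side is not. \qed

\section{Proof of the superposition theorem}\label{app-super}

We first treat $m=q=1$. Identify $z=(a,b,c)\in\R^3$ with the polynomial $P_z(u)=a+bu+cu^2$, and let $(\eta,\xi,\zeta)$ be the dual variables. The Fourier transform of $\cR F(u,\cdot)$ at $\eta$ is
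\begin{equation}\label{slice}
\hat F(\eta,\eta u,\eta u^2).
\end{equation}
We therefore need a bounded function whose Fourier transform has given values on a cone.

\subsection{Planks and the wave envelope estimate}

Fix an integer $n$. Let $K$ be a large power of $4$, let $R=K^n$, and let
\[
\Gamma=\{\eta(1,u,u^2):\ |u|\le1,\ |\eta-1|\le2/K\}.
\]
For $r\in\{1,K,\dots,K^n\}$, let $\cD_r$ be the set of dyadic intervals of length $r^{-1/2}$ in $[-2,2]$. For $\theta\in\cD_r$, take standard bumps $\chi_\theta$ supported in $2\theta$, with $\sum_\theta\chi_\theta=1$ on $[-1,1]$. Also take bumps $\psi_\theta$ that are supported in $3\theta$ and equal to one on $2\theta$.

A \emph{family at scale $r$} is a collection $G=(G_\theta)_{\theta\in\cD_r}$ of functions in $L^1\cap L^2(\R^3)$. We set $\|G\|_2^2=\sum_\theta\|G_\theta\|_2^2$. The \emph{trace} of $G$ is the function $\tr G=\sum_\theta\psi_\theta(u)\hat G_\theta$ on $\Gamma$.

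Let $\tau\subset[-2,2]$ be a dyadic interval with center $u_\tau$ and length $\sigma\in[r^{-1/2},1]$. An \emph{$(r,\tau)$-plank} is any translate of
\begin{equation}\label{plank}
\{z:\ |P_z(u_\tau)|\le K+r\sigma^2,\ \ |P_z'(u_\tau)|\le r\sigma,\ \ |c|\le r\}.
\end{equation}
Moving $u_\tau$ by $O(\sigma)$, or changing $\sigma$ by a bounded factor, gives a comparable box. Define
\[
N_r(G)^2=\sup_\tau\ \sup_{(r,\tau)\text{-planks }U}\ \frac1{|U|}\int_U\sum_{\theta\subset\tau}|G_\theta|^2 .
\]
Planks have volume at least one, so $N_r(G)\le\|G\|_2$.

Fix $\varpi\in C_c^\infty(-4,4)$ equal to one on $[-2,2]$. For a function $\psi$ of $u$, let $\Pi[\psi]$ be the Fourier multiplier with symbol
\[
\psi(\xi/\eta)\ \varpi\big(K(\eta-1)\big)\ \varpi\big(r(\zeta-\xi^2/\eta)\big).
\]
This symbol equals $\psi(u)$ on $\Gamma$. We use it with $\psi=\psi_\theta$, and with $\psi=\chi_\theta\psi_I$ for $I\in\cD_{r/K}$.

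\textbf{Local orthogonality.} For a box $U=z_0+T[-1,1]^3$, let $w_U(z)=(1+|T^{-1}(z-z_0)|^2)^{-2}$. Consider a matrix $(\Pi_{ij})$ of the multipliers just described, with each $\theta$ within distance $O(\sigma)$ of $\tau$ and occurring in $O(1)$ entries. Then, for every $(r,\tau)$-plank $U$,
\begin{equation}\label{orth}
\sum_i\int\Big|\sum_j\Pi_{ij}g_j\Big|^2w_U\lesssim\sum_j\int|g_j|^2w_U .
\end{equation}
To prove this, use the coordinates $(P_z(u_\tau),P_z'(u_\tau),c)$. This change preserves $\eta$ and $\zeta-\xi^2/\eta$, and it reduces us to $u_\tau=0$. On the supports of the symbols, $|\xi|\lesssim\sigma$. Each derivative in $\eta$, $\xi$ or $\zeta$ then costs $O(K+r\sigma^2)$, $O(r\sigma)$ or $O(r)$ respectively, and these are the side lengths of $U$. The supports have bounded overlap, so after rescaling $U$ to a cube the matrix symbol is bounded in $C^2$. It therefore acts boundedly on the Sobolev space $H^{-2}$, which is \eqref{orth}.

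Covering space by translates of $U$ also gives
\begin{equation}\label{weighted}
\sum_{\theta:\ \operatorname{dist}(\theta,\tau)\lesssim\sigma}\int|G_\theta|^2w_U\lesssim N_r(G)^2|U| .
\end{equation}

We use the following result. It is stated in \cite{gwz} for the circular cone, which is linearly equivalent to ours.

\begin{theorem*}[{Guth, Wang and Zhang \cite[Theorem 1.3]{gwz}}]
For $\theta\in\cD_r$, let $f_\theta$ have spectrum within distance $O(1/r)$ of $\{\eta(1,u,u^2):u\in3\theta,\ 1/2\le\eta\le2\}$. Then, for every $\epsilon>0$,
\[
\Big\|\sum_\theta f_\theta\Big\|_4^4\le C_\epsilon r^\epsilon\sum_\tau\sum_U\frac1{|U|}\Big(\int_U\sum_{\theta\subset\tau}|f_\theta|^2\Big)^2 .
\]
Here $\tau$ runs over the dyadic intervals of length $\sigma\in[r^{-1/2},1]$, and $U$ runs over a tiling by translates of the box \eqref{plank} with the term $K$ omitted.
\end{theorem*}

Apply this to $f_\theta=\pm\Pi[\psi_\theta]G_\theta$. The spectrum of $f_\theta$ has width $O(1/K)$ in $\eta$. So $|f_\theta|^2$ is at most a constant times its convolution in $a$ with $K^{-1}(1+|a|/K)^{-2}$. Averages over the thinner boxes in the theorem are therefore bounded by averages over planks, which are $O(N_r(G)^2)$ by \eqref{orth} and \eqref{weighted}. Summing over $U$ and $\tau$ gives, for all choices of signs,
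\begin{equation}\label{L4}
\Big\|\sum_\theta\pm\Pi[\psi_\theta]G_\theta\Big\|_4^4\le C_\epsilon R^\epsilon N_r(G)^2\|G\|_2^2 .
\end{equation}

\subsection{Passing from one scale to the next}

\begin{lemma}\label{step}
Fix $\epsilon>0$ and $C_0$, let $K$ be large enough, and let $r\ge K$. Let $G$ be a family at scale $r$ with $N_r(G)\le N$ and $\|G\|_2\le R^{C_0}N$. Then there is a family $G'$ at scale $r/K$ with
\[
\tr G'=\tr G,\qquad N_{r/K}(G')\lesssim R^{2\epsilon}N,\qquad\|G'\|_2\lesssim\|G\|_2 .
\]
It is obtained from $G$ by a bounded number of operations. Each operation adds two families, multiplies by indicator functions, or applies a matrix of multipliers $\Pi$.
\end{lemma}

\begin{proof}
For $I\in\cD_{r/K}$, put $F_I=\sum_{\theta\subset I}\Pi[\psi_\theta]G_\theta$. Then $\tr F=\tr G$, because $\psi_I\psi_\theta=\psi_\theta$ for $\theta\subset I$. Also $\|F\|_2\lesssim\|G\|_2$.

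\textit{Part (a): truncation.} For each dyadic $\tau$ with length between $(K/r)^{1/2}$ and $1$, tile $\R^3$ by $(r/K,\tau)$-planks. Call a tile \emph{heavy} if the mean of $\sum_{I\subset\tau}|F_I|^2$ over it exceeds $R^{2\epsilon}N^2$. Let $E_I$ be the restriction of $F_I$ to the union of the heavy tiles of all $\tau\supset I$. By construction,
\[
N_{r/K}(F-E)\lesssim R^\epsilon N .
\]
Applying the Cauchy--Schwarz inequality on each heavy tile gives
\[
\|E\|_2^2\le\frac1{R^{2\epsilon}N^2}\sum_\tau\int\Big(\sum_{I\subset\tau}|F_I|^2\Big)^2
\lesssim\frac{\log R}{R^{2\epsilon}N^2}\int\Big(\sum_I|F_I|^2\Big)^2 .
\]
The last integral is at most the mean of $\|\sum_I\pm F_I\|_4^4$ over random signs. By \eqref{L4}, used with $\epsilon/2$, we get $\|E\|_2\lesssim R^{-\epsilon/2}\|G\|_2$.

\textit{Part (b): returning the error to scale $r$.} Put $G^\sharp_\theta=\sum_I\Pi[\chi_\theta\psi_I]E_I$. Then $\tr G^\sharp=\tr E$ and $\|G^\sharp\|_2\lesssim\|E\|_2$. We claim that
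\begin{equation}\label{closure}
N_r(G^\sharp)\lesssim N\log K .
\end{equation}
Let $U$ be an $(r,\tau)$-plank. By \eqref{orth} and the inequality $|E_I|\le|F_I|$,
\[
\int_U\sum_{\theta\subset\tau}|G^\sharp_\theta|^2\lesssim\sum_{I:\ 3I\cap2\tau\ne\emptyset}\int|F_I|^2w_U .
\]
If $|\tau|\ge(K/r)^{1/2}$, the right side is $O(N^2|U|)$ by \eqref{orth} and \eqref{weighted}.

Otherwise, the sum has $O(1)$ terms. Use coordinates in which $u_\tau=0$. Every translate of $U$ is a union of segments of length $2r$ parallel to the $c$-axis. So it suffices to show that $|F_I|^2$ has mean $O(N^2\log^2K)$ on each such segment. By translation, take the segment centered at the origin.

Split the intervals $\theta\subset I$ into $O(\log K)$ groups. The first contains those within a large constant times $\sigma=r^{-1/2}$ of $0$. The others contain those at distance about $\sigma$ from $0$, for larger dyadic $\sigma\lesssim(K/r)^{1/2}$. Let $F^\circ$ be the contribution of one group to $F_I$, and let
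\[
V=\{|a|\le K,\ |b|\le r\sigma,\ |c|\le r\}.
\]
Since $r\sigma^2\lesssim K$, this box is comparable to a plank. Choose a rescaled Schwartz function $\Phi$ with $|\Phi|\ge1$ on $V$ and spectrum in the dual box. By \eqref{orth} and \eqref{weighted}, $\|\Phi F^\circ\|_2^2\lesssim N^2Kr^2\sigma$.

On the spectrum of $F^\circ$ we have $|\xi^2/\eta-\xi^2|\lesssim\sigma^2/K\lesssim1/r$. This is where the thinness of $\Gamma$ is used. The spectrum of $\Phi F^\circ$ is therefore contained in
\[
\{|\eta-1|\lesssim1/K,\quad|\xi|\approx\sigma,\quad|\zeta-\xi^2|\lesssim1/r\},
\]
with $|\xi|\lesssim\sigma$ in place of $|\xi|\approx\sigma$ for the first group. Each section of this set at fixed $\zeta$ has area $O(1/(Kr\sigma))$. The Cauchy--Schwarz inequality in $(\eta,\xi)$ and Plancherel's theorem give
\[
\int_{-r}^r|F^\circ(0,0,c)|^2\mathrm dc\lesssim\frac{\|\Phi F^\circ\|_2^2}{Kr\sigma}\lesssim N^2r .
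\]
Summing over the groups proves \eqref{closure}.

\textit{Part (c): iteration.} Repeat the construction with $G^\sharp$ in place of $G$ and $CN\log K$ in place of $N$. After a bounded number of rounds, depending on $C_0/\epsilon$, the last error $E$ satisfies $\|E\|_2\le N$. Let $G'$ be the sum of this error and of the families $F-E$ from all rounds. The accumulated powers of $\log K$ are $O(R^\epsilon)$, so $G'$ has the required properties.
\end{proof}

\subsection{The planar case}

\begin{lemma}\label{planar}
Fix $A\ge1$ and $\kappa>0$, and let $\lambda$ be large. Let $|g|\le1$ on $\R^2$, with spectrum in the set \eqref{spectrum}. Then there is a measurable $F$, supported where $|b|,|c|\lesssim1$, such that $|F|\lesssim\lambda^{1/2+\kappa}$ and $g-\cR F$ is negligible on $[-A,A]^2$. If $g$ depends measurably on parameters, so does $F$.
\end{lemma}

\begin{proof}
\textit{Reductions.} After rescaling $u$, it suffices to represent $g$ for $|u|\le1$. Choose $n>4/\kappa$. Let $K$ be the largest power of $4$ with $K^{n+1}\le\lambda$, so that $R\approx\lambda/K$.

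Multiply $g$ by a smooth cutoff equal to one on the region of interest. Then remove the negligible part whose spectrum lies outside a set of the form \eqref{spectrum} with a larger $A$. Using smooth multipliers in $\eta$, split the result into $O(K)$ bounded pieces, each with spectrum in a band $|\eta/\eta_0-1|\le1/K$, where $|\eta_0|\approx\lambda$. Dilate one such piece in $v$ by the factor $\eta_0$. This gives a bounded Schwartz function $h(u,v)$ with spectrum in $\{|\mu|\lesssim\lambda,\ |\eta-1|\le1/K\}$. It satisfies $\|\hat h\|_1\le\lambda^{O(1)}$ and $|h|\lesssim(1+|v|/\lambda)^{-L}$ for all $L$. Write $\tilde h(u,\eta)$ for its Fourier transform in $v$.

\textit{A family at scale $R$.} Let $k$ be a fixed Schwartz function with spectrum in $[1/2,2]$ and $\hat k(\eta)=\eta/2\pi$ near $1$. Let $k_0$ be a bump on $[-1,1]$ with integral one. For $\theta\in\cD_R$, define
\[
G_\theta(z)=R^{-1}k_0(c/R)\int\chi_\theta(t)\,(k*_vh)(t,P_z(t))\,\mathrm dt .
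\]
Its Fourier transform in $(a,b)$, evaluated at $(\eta,\eta u)$, is
\begin{equation}\label{partial}
R^{-1}k_0(c/R)\,\frac{2\pi\hat k(\eta)}{\eta}\,\chi_\theta(u)\,\tilde h(u,\eta)\,e^{ic\eta u^2}.
\end{equation}
Hence $\tr G=\tilde h$.

Let $U$ be an $(R,\tau)$-plank with center $z_0$, and write $\sigma=|\tau|$ and $T=K+R\sigma^2$. For $z\in U$ and $t\in2\tau$, we have $|P_z(t)-P_{z_0}(t)|\le3T$. The restriction of $h$ to $\{t\in2\tau,\ |v-P_{z_0}(t)|\le4T\}$ has squared $L^2$ norm $O(\sigma T)$. By \eqref{partial} and Plancherel's theorem, its contribution to $\sum_{\theta\subset\tau}\|G_\theta\|_2^2$ is $O(\sigma T/R)=O(R^{-3}|U|)$. The rest of $h$ contributes $O(R^{-3/2}T^{-1})$ to each $|G_\theta|$ on $U$, by the decay of $k$. There are at most $T$ intervals $\theta\subset\tau$. Therefore
\[
N_R(G)\lesssim R^{-3/2}.
\]

Let $Z=\{|a|\le\lambda^2,\ |b|,|c|\le B_0\lambda\}$, with $B_0$ large. The $L^1$ norm of $G_\theta$ outside $Z$ is negligible. Indeed, for $|b|>B_0\lambda$, expand $h$ in plane waves. The phase $\mu t+\eta P_z(t)$ has derivative of size about $|b|$, so each integration by parts gains $R^{1/2}/|b|$. For $|a|$ much larger than $\lambda+|b|$, we also use the decay of $h$. We may thus restrict $G$ to $Z$, at a negligible cost in the trace. Then $\|G\|_2\le R^{O(1)}$.

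\textit{Descending to scale one.} Apply Lemma~\ref{step} $n$ times, with $\epsilon=1/(2n^2)$. This gives a family $G'$ at scale $1$ with the same trace and $N_1(G')\lesssim KR^{-3/2}$. Let $F$ be $\sum_\theta\Pi[\psi_\theta]G'_\theta$, followed by a smooth multiplier in $\eta$ that equals one for $|\eta-1|\le1/K$ and vanishes for $|\eta-1|\ge2/K$. The resulting kernels are $O(K^{-1})$ and decay rapidly off a box of size $K\times1\times1$. Hence $|F|\lesssim N_1(G')$. By \eqref{slice}, $\cR F-h$ is negligible for $|u|\le1$.

Every kernel used along the way decays rapidly at scale $R$. So each operation increases the $L^2$ norm with weight $(1+\operatorname{dist}(z,Z)/R)^L$ by a factor of at most $C_LR$. It follows that $|F(z)|\le C_L\lambda^{C}(1+\operatorname{dist}(z,Z)/R)^{-L}$, with $C$ independent of $L$. Since $\lambda/R\ge K$, restricting $F$ to $|b|,|c|\le2B_0\lambda$ changes $\cR F$ negligibly.

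Undoing the dilation replaces $F$ by $\eta_0^2F(\eta_0\,\cdot)$. After summing the $O(K)$ pieces, the bound on $|F|$ is
\[
K\cdot\lambda^2\cdot KR^{-3/2}\lesssim\lambda^{1/2}K^{7/2}\le\lambda^{1/2+\kappa}.
\]
All thresholds and tilings can be fixed independently of $g$, so the construction is measurable in any parameters.
\end{proof}

\subsection{Proof of Proposition~\ref{superposition}}

If $m=0$, take $F=g$. Otherwise we eliminate $u_1,\dots,u_m$ in turn. Apply Lemma~\ref{planar} in the variables $(u_1,v_1)$, with the other variables as parameters. This gives $F_1(u_2,\dots,u_m,a;b_1,c_1)$, of size $O(\lambda^{1/2+\kappa/m})$.

Convolve $F_1$ in $(u_2,\dots,u_m,a)$ with a Schwartz kernel at scale $1/\lambda$. We choose its Fourier transform to be one on the projection of the set \eqref{spectrum}, and supported in a set of the same form with a larger $A$. This convolution fixes $g$ and commutes with the superposition. The error is polynomially bounded everywhere, so it remains negligible on a slightly smaller square. For each $(b_1,c_1)$, the new $F_1$ again has spectrum of the form \eqref{spectrum}. We may therefore apply Lemma~\ref{planar} to it in $(u_2,a_1)$, on a square large enough to contain all the values of $a_1$ that occur. After $m$ steps we obtain $F$, with bounded support in $(b,c)$, such that $|F|\lesssim\lambda^{m/2+\kappa}$ and $g-\cR F$ is negligible for $|x|\le A+1$.

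Finally, let $\Phi$ be a Schwartz kernel at scale $1/\lambda$ in $(a,b,c)$, with $\hat\Phi=1$ on a ball of radius $C\lambda$. We have $\cR(F*\Phi)(u,\cdot)=\cR F(u,\cdot)*\cR\Phi(u,\cdot)$. For bounded $u$, the function $\cR\Phi(u,\cdot)$ is a Schwartz kernel at scale $1/\lambda$. Its Fourier transform is $\hat\Phi(\eta,(\eta_1u_i)_i,(\eta_1u_i^2)_i)$, which equals one on the spectrum of $g(u,\cdot)$ if $C$ is large. So $F*\Phi$ still represents $g$ for $|x|\le A$, and it satisfies the derivative bounds. A fixed smooth cutoff in $(b,c)$ restores the support condition at a negligible cost. \qed

\section{Smooth sampling of a rough density}\label{app-sampler}

Let $\pi:[0,1]^n\to[0,1]^k$ be the projection onto the first $k$ coordinates.

\begin{lemma}\label{sampler}
Let $1<s<n/k$ and $\delta>0$. Let $H_j(u,\omega)$ be smooth functions on $\R^m\times\R^k$, supported where $\omega$ lies in a fixed compact set $\mathcal K\subset(0,1)^k$. Suppose that for all $\alpha,\alpha'$
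\begin{equation}\label{Hbound}
|\partial_u^\alpha\partial_\omega^{\alpha'}H_j|\lesssim2^{-j(1+\delta)}\,2^{j(|\alpha|/s+|\alpha'|)} .
\end{equation}
Then, for every large $j_0$, there is a $C^s$ map $\Theta:\R^m\times[0,1]^n\to[0,1]^k$ such that each $\Theta(u,\cdot)$ equals $\pi$ on a fixed neighborhood of the boundary, and pushes Lebesgue measure to the density
\[
1+\sum_{j\ge j_0}\partial_{\omega_1}H_j(u,\cdot).
\]
\end{lemma}

\begin{proof}
\textit{Part (a): a model rearrangement.} The \emph{core} of a cube is the concentric cube shrunk by a fixed factor, chosen so that the core of $[0,1]^k$ contains $\mathcal K$. For large $M$, choose $O(M^k)$ cubes $C_l\subset(0,1)^k$ of side $1/M$, centered on a grid, whose cores cover the core of $[0,1]^k$. Color them with $O(1)$ colors, so that cubes of the same color are disjoint. Assign disjoint cubes in $(0,1)^{n-k-1}\times(0,1/2)$ to the colors, all with the same volume $c_0$, independent of $M$. Let $Y_l$ be the cube assigned to the color of $C_l$.

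The boxes $C_l\times Y_l$ are disjoint and lie in the lower half $W=(0,1)^{n-1}\times(0,1/2)$. If $c_0$ is small, $W$ also contains equally many disjoint cubes $Q_l$ of the same volume, with side $\ell=(c_0M^{-k})^{1/n}$. There is a volume-preserving diffeomorphism $h$, compactly supported in $W$, that maps each $Q_l$ onto $C_l\times Y_l$ by an affine map with positive diagonal linear part. Indeed, since $n\ge2$, the disc theorem extends these affine maps, on slightly larger boxes, to a compactly supported diffeomorphism. Moser's theorem \cite{moser} then corrects the volume on the connected complement of the boxes.

Fix $M$ to be a power of $2$, so large that $M\ell^s>1$ and $c_0M^\delta>1$.

\textit{Part (b): a map with uniform law.} Start with the map $\pi$ on the unit cube, which is the cube of generation $0$. On a cube $Q$ of generation $i$, the current map has the form $B_Q\circ\pi\circ A_Q^{-1}$. Here $A_Q$ maps $[0,1]^n$ onto $Q$ and $B_Q$ maps $[0,1]^k$ onto a cube $C_Q$, each by a dilation and a translation. The sides of $Q$ and $C_Q$ are $\ell^i$ and $M^{-i}$. Replace the map on $Q$ by $B_Q\circ\pi\circ h\circ A_Q^{-1}$, and let the cubes $A_Q(Q_l)$ belong to generation $i+1$.

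Each replacement preserves the image measure. The total change in generation $i$ has $C^s$ norm $O((M\ell^s)^{-i})$. So the maps converge in $C^s$ to a map $\Theta_0$ with uniform law. On the upper half of each $Q$, we still have $\Theta_0=B_Q\circ\pi\circ A_Q^{-1}$, and these upper halves are pairwise disjoint. The affine map $B_Q\circ\pi\circ A_Q^{-1}$ pushes Lebesgue measure on $Q$ to the density $c_0^i$ on $C_Q$. In every generation, the cores of the cubes $C_Q$ cover $\mathcal K$.

\textit{Part (c): adding the perturbation.} For each $i$, sum the $H_j$ with $j\ge j_0$ and $M^{i-1}<2^j\le M^i$. Split this sum by a partition of unity at a small fixed multiple of the scale $M^{-i}$. Assign each piece to a cube $Q$ of generation $i$ for which the core of $C_Q$ meets its support. This writes the sum as $\sum_QH_Q$, where $H_Q$ consists of $O(1)$ pieces and is supported, in $\omega$, in the interior of $C_Q$.

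Write $t=(t',t'')\in[0,1]^k\times[0,1]^{n-k}$. Fix a bump $\chi(t'')$ with integral one, supported in the interior where $t_n>1/2$. Define
\[
X_Q(u,t)=t+c_0^{-i}M^i\,\chi(t'')\,H_Q(u,B_Qt')\,e_1 .
\]
By \eqref{Hbound}, all derivatives of $X_Q(u,t)-t$ in the variables $(M^{i/s}u,t)$ are $O(\epsilon_i)$, where $\epsilon_i=(c_0M^\delta)^{-i}$. For large $j_0$, the map $X_Q(u,\cdot)$ is therefore a diffeomorphism supported in the upper half, and its inverse satisfies the same bounds.

On the upper half of $Q$, replace $\Theta_0$ by $B_Q\circ\pi\circ X_Q(u,\cdot)^{-1}\circ A_Q^{-1}$. The inverse of $X_Q(u,\cdot)$ pushes Lebesgue measure to the density $1+c_0^{-i}\chi(t'')(\partial_{\omega_1}H_Q)(u,B_Qt')$. So the replacement adds exactly $\partial_{\omega_1}H_Q$ to the image density. The total change in generation $i$ has size $O(\epsilon_iM^{-i})$, and each derivative costs $O(M^{i/s})$, because $\ell^{-1}\le M^{1/s}$. Its $C^s$ norm is thus $O(\epsilon_i)$, which is summable.
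\end{proof}

\section{Proof that enough zeros suffice}\label{app-flow}

\subsection{Proof of Proposition~\ref{enough}}

By applying the Gaussian distribution function to each noise coordinate, we may take $y$ uniform on $(0,1)^p$. Our fields do not move $y$, and they vanish for $y$ outside a compact subset of $(0,1)^p$. So they remain $C^s$ fields in the original coordinates.

\textit{Part (a): decomposing the target.} Let $\Delta=\rho-\gamma$. A Littlewood--Paley decomposition, followed by a partition of the directions in frequency space, gives
\[
\Delta=\Delta_{j_0}+\sum_{i=1}^d\sum_{j\ge j_0}\partial_ig_{ij}.
\]
Here $\Delta_{j_0}$ is smooth, $|g_{ij}|\lesssim2^{-j(1+\beta)}$, and the spectrum of $g_{ij}$ lies in $\{|\xi|\lesssim2^j,\ |\xi_i|\gtrsim2^j\}$. Fix $\chi\in C_c^\infty(\R^d)$ equal to one near $\operatorname{supp}\Delta$. With $\lambda=2^j$, the function $(1-\chi)g_{ij}$ and all its derivatives are negligible.

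For each $i$, split the coordinates as $x=(u,v)$ with $v_1=x_i$. Apply Proposition~\ref{superposition} to $g_{ij}$, with $\kappa<\beta-m/2$, on a ball containing $\operatorname{supp}\chi$. Let $F_{ij}$ be the real part of the resulting weight, and put
\[
H_{ij}(u;a,b,c)=\chi\big(u,a+P_{b,c}(u)e_1\big)\,F_{ij}(a,b,c).
\]
These functions have support in a fixed compact set. They satisfy \eqref{Hbound} with $\omega=(a,b,c)$ and $\delta=\beta-m/2-\kappa$. Extend $\cR$ in the obvious way to weights that depend on $u$. Then $\cR H_{ij}=\chi\cR F_{ij}$, so $g_{ij}-\cR H_{ij}$ is negligible. Its derivatives are negligible too, by interpolation. Consequently, the function
\[
\Delta'=\sum_{i=1}^d\sum_{j\ge j_0}\partial_i\cR H_{ij}
\]
differs from $\Delta$ by a smooth function. It is supported in $\operatorname{supp}\chi$, has integral zero, and satisfies $\|\Delta'\|_\infty\lesssim2^{-\delta j_0}$.

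\textit{Part (b): a smooth mixture of surfaces.} Our assumption implies that $p>2m$. Choose $d$ disjoint open slabs $Y_1,\dots,Y_d\subset(0,1)^p$, each given by an interval of length $\epsilon$ for $y_p$. Let $Y_i^\circ$ be the closed middle third of $Y_i$ in every coordinate. We regard $(b,c)$ as a coordinatewise affine function of $(y_1,\dots,y_{2m})$, whose range on $Y_i^\circ$ is $[-B',B']^{2m}$. Here $B'$ is so large that all coordinates of $(u,a,b,c)$ lie in $(-B',B')$ on the common compact support of the $H_{ij}$.

For $y\in Y_i$, let $T_y$ be the time-one flow on $\R^d$ of the field
\[
\chi_i(y)\,\chi'(x)\,P_{b,c}(u)\,\partial_{v_1}.
\]
Here $0\le\chi_i\le1$ is smooth, compactly supported in $Y_i$ and equal to one on $Y_i^\circ$, and $\chi'$ is a smooth cutoff equal to one on a large ball. For other $y$, let $T_y$ be the identity. If the ball is large enough, then
\begin{equation}\label{shear}
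T_y(u,a)=(u,\,a+P_{b,c}(u)e_1)\qquad\text{for }y\in Y_i^\circ,\ (u,a)\in[-B',B']^d .
\end{equation}
The density of $T_y(x)$ is $\gamma+\varrho_0$, where $\varrho_0$ is smooth, has integral zero, is supported in a fixed compact set, and satisfies $\|\varrho_0\|_\infty\lesssim\epsilon$.

\textit{Part (c): changing the weights.} Fix $i$ and consider the box of points $(v,y)\in[-B',B']^q\times Y_i^\circ$. A smooth change of each coordinate turns the law of $(v,y)$ on this box into a multiple of Lebesgue measure on $[0,1]^n$, where $n=p+q$. The first $k=q+2m$ coordinates correspond to $(a,b,c)$, with $a=v$, and $n>sk$ by assumption. In these coordinates, the signed measure $\gamma(u)^{-1}\partial_{a_1}H_{ij}\,\mathrm da\,\mathrm db\,\mathrm dc$ is still the derivative in the first variable of a function satisfying \eqref{Hbound}.

For large $j_0$, Lemma~\ref{sampler} therefore gives new parameters $(a,b,c)$ on this box. They are $C^s$ functions of $(u,v,y)$, and they agree with the old parameters near the boundary of the box. The joint density of $(u,a,b,c)$ is changed by exactly $\sum_{j\ge j_0}\partial_{a_1}H_{ij}$.

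On the box, $T_y(u,v)$ is a function of $(u,a,b,c)$ alone. Define $G(x,y)$ there by evaluating this function at the new parameters. Do this for every $i$, and put $G(x,y)=T_y(x)$ elsewhere. By \eqref{shear}, the density of $G(x,y)$ is $\gamma+\varrho_0+\Delta'$.

\textit{Part (d): the flow.} On $Y_i$, the map $G$ changes only the $q$ coordinates $v$ of the $i$th splitting. Hence
\[
G(x,y)=x+E(y)\,w(x,y).
\]
Here $w$ is a bounded $C^s$ function with values in $\R^q$, supported where $y$ lies in a compact subset of $\bigcup_iY_i$. The $d\times q$ matrix $E(y)$ is smooth and compactly supported in $\bigcup_iY_i$, and it equals the relevant coordinate inclusion on the support of $w$. Let $z\in\R^q$ denote the zero coordinates. Run first
\[
\dot z=w(x,y),\qquad\text{and then}\qquad\dot x=E(y)z ,
\]
each for unit time and with all other coordinates fixed. The second field may be cut off for large $|z|$. The result is $(G(x,y),y,w(x,y))$.

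It remains to add $\varrho=\Delta-\Delta'-\varrho_0$ to the density. This function is smooth, has integral zero, and is supported in a fixed compact set. Moreover $\gamma+\varrho$ is within $O(\epsilon+2^{-\delta j_0})$ of the positive continuous density $\rho$. Choose a smooth $\alpha(y)$, compactly supported in $(0,1)^p$ away from the slabs, with $\int\alpha=1$ and $0\le\alpha\le1+O(\epsilon)$. If we take first $\epsilon$ small and then $j_0$ large, we have $\gamma+\alpha(y)\varrho>0$ for all $y$. Apply Moser's flow in $x$ with parameter $\alpha(y)$. Wherever $\alpha(y)\ne0$, the conditional law of $x$ was still $\gamma$, so this adds $\varrho$ to the density of $x$.

The final density is $\gamma+\varrho_0+\Delta'+\varrho=\rho$. Rescaling the three stages into the time interval $[0,1]$ gives a $C^s$ field. \qed

\subsection{Proof of Proposition~\ref{exception}}

Here $m=1$. We use the lines $P_b(u)=bu$ and omit $c$. The number of parameters is then $k=d$, and $p+q=2d>sk$. The only other change is in the choice of the weights $F_{ij}$, which now depend on $u$.

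Let $g=g_{ij}$, $\lambda=2^j$ and $W=\lambda^{1-1/s}$. Let $k_0$ be an even bump on $[-1,1]$ with integral one. Let $\varpi\in C_c^\infty(\R\setminus\{0\})$ be even, with $\varpi(\eta_1/\lambda)=1$ on the spectrum of $g$. For each $b$, define $F(u;a,b)$ by applying the multiplier
\[
W\,k_0(W\mu/\eta_1)\,\varpi(\eta_1/\lambda)
\]
to the function $(u,a)\mapsto g(u,a+bue_1)$. In the original variables $(u,v)$, this multiplies $\hat g$ by $Wk_0(W(b+\mu/\eta_1))$. This factor has integral one in $b$, so $\cR F=g$. It also shows that $F$ has bounded support in $b$.

The kernel of the multiplier has $L^1$ norm $O(W)$, and it is a Schwartz kernel at scale $\lambda^{-1/s}$ in $u$ and $\lambda^{-1}$ in $a_1$. So $|F|\lesssim W\lambda^{-1-\beta}$. Each derivative in $u$ costs $O(\lambda^{1/s})$ and, for bounded $u$, each derivative in $(a,b)$ costs $O(\lambda)$. After multiplying by the cutoff $\chi$ as before, we obtain \eqref{Hbound} with
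\[
\delta=\beta-(1-1/s).
\]
This is positive exactly when $s<1/(1-\beta)$. The rest of the proof of Proposition~\ref{enough} applies unchanged. \qed

\end{document}
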